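\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Pry}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rT}{\varrho_T}
\newcommand{\st}{\mathfrak{str}}
\newcommand{\dens}{\mathfrak{d}}
\newcommand{\para}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
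\title{On estimating total correlation in polynomial time from\\
unaligned dense correlated Bernoulli random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The total correlation of two correlated Bernoulli random graphs is used to
predict whether the graphs can be matched. Its usual estimators, however, are
computed from the vertex alignment that matching is supposed to find. We show
that for dense graphs the alignment is unnecessary. For each fixed
$\varepsilon>0$ we give a deterministic polynomial-time algorithm that receives
the two unaligned $n$-vertex graphs and, with high probability, recovers their
disagreement vector to within $\varepsilon$ in normalized cut norm. It therefore
finds the optimal value of the graph matching problem to within
$\varepsilon n^2$ and, when the mean density is bounded away from $0$ and $1$,
the total correlation to within $\varepsilon$. Apart from this last condition,
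the Bernoulli parameters and the (nonnegative) edge correlations are arbitrary
and unknown; in particular, all edge correlations may be zero. In this
generality, finding a near-optimal matching is at least as hard as dense robust
graph isomorphism, for which no polynomial-time algorithm is known. We also
disprove a conjecture of Fishkind, Athreya, Meng, Lyzinski and Priebe about the
mean squared error of the modified alignment strength.

\medskip\noindent
{\bf Keywords:} total correlation, disagreement vector, graph matching,
graph edit distance, semidefinite programming.
\end{abstract}

\section{Overview}

Two random graphs on a common vertex set can resemble each other for two
reasons. Their edges may be correlated, or they may share a heterogeneous array
of edge probabilities. Fishkind, Meng, Sun, Priebe and Lyzinski \cite{TotCor}
merged these effects into one parameter of the correlated Bernoulli model, the
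\emph{total correlation} $\rT$. In their experiments it predicts both the
success and the cost of graph matching. Fishkind, Athreya, Meng, Lyzinski and
Priebe \cite{Source} then studied how best to estimate it. They proved that the
\emph{disagreement vector} $\HH$ is complete and sufficient under a
nondegeneracy condition, and they used $\HH$ to improve the \emph{alignment
strength} estimator of $\rT$.

All of these statistics are computed from the true alignment. So there is a
circularity: to forecast whether two graphs can be matched, one first has to
match them. The practical procedure of \cite{Phantom} runs an approximate
matching algorithm, and it gives no reliable estimate of $\rT$ when that
algorithm fails. We ask whether $\rT$, and more generally the information in
$\HH$, can be obtained efficiently from unaligned graphs throughout the model.

Two lines of work bear on this question. The first makes no distributional
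assumption. Arora, Frieze and Kaplan \cite{AFK} solve graph matching to additive
error $\varepsilon n^2$ in time $n^{O(\varepsilon^{-2}\log n)}$. Dahan, Grohe,
Neuen and Novotn\'y \cite{DGNN} replace $\log n$ by the VC dimension, but that
dimension is of order $\log n$ already for a uniformly random graph. To our
knowledge, quasi-polynomial time was the best bound covering the whole model.

The second line obtains polynomial time in special families. For correlated
Erd\H{o}s--R\'enyi graphs, correlation can be detected by counting subgraphs in
various regimes \cite{BCLSS,MWXY}, and Ding and Li \cite{DL} recover the
alignment at any constant edge correlation when the degrees are polynomial.
Ding, Fei and Wang \cite{DFW} allow inhomogeneous edge probabilities, with edge
correlations $1-O(\log^{-2}n)$. There are also algorithms that exploit latent
geometry, with seeds \cite{QAVL} or without \cite{HJLL}. Several of these
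results cover sparse graphs and recover the alignment itself, which ours do not.
But each relies on edge correlation or on a specified latent structure. None
handles similarity that comes from an arbitrary array of Bernoulli parameters,
which is the contribution that total correlation was designed to include.

{\bf Estimation without the alignment.} Our main result,
Theorem~\ref{thm:main}, recovers $\HH$ from unaligned graphs to any fixed
accuracy in cut norm, in polynomial time, at every parameter value.
Theorem~\ref{thm:tot} deduces additive approximation schemes for the optimal
value of graph matching and, when the mean density is bounded away from $0$ and
$1$ (the setting of \cite{TotCor}), for $\rT$. Proposition~\ref{prop:hard} shows
that obtaining this by actually matching the graphs would settle an open problem
about graph isomorphism, at least for randomized algorithms.

The proof rests on a dichotomy: whatever the two graphs have in common is the
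sum of a part that can be learned from one graph alone and a part that can be
matched efficiently. We construct convex sets of matrices, described by
semidefinite constraints, with two properties. Independent noise lies deep
inside them, so moving a graph towards them removes only signal. And matching a
member of such a set to another matrix, along pairs of vertices suggested by a
few seeds, is nearly a problem of bounded rank.

{\bf Estimation with the alignment.} It is conjectured in \cite{Source} that
their modified alignment strength never has larger mean squared error than the
balanced alignment strength. Theorem~\ref{thm:conj} shows that this is false.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the
results, and Section~\ref{sec:pf} contains the algorithm and all proofs.

\section{Correlated Bernoulli Random Graphs}\label{sec:model}

The vertex set is $[n]$, the letter $e$ ranges over the $N=\binom n2$ pairs of
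vertices, and graphs are identified with their adjacency matrices.

\begin{definition}
A parameter is a point $\theta=(p_e,\varrho_e)_e$ of $\para:=[0,1]^{2N}$. The
graphs $X,Y$ are \emph{correlated Bernoulli random graphs} with parameter
$\theta$ if the pairs $(X_e,Y_e)$ are independent, $X_e$ and $Y_e$ are each
Bernoulli$(p_e)$, and
\[
\Pry(X_e=Y_e=1)=p_e^2+\varrho_ep_e(1-p_e).
\]
An \emph{unaligned observation} consists of $X$ together with a copy of $Y$
whose vertices have been relabeled by an arbitrary unknown permutation.
\end{definition}

Our algorithms are told nothing about $\theta$. The phrase \emph{with high
probability} means with probability tending to $1$ as $n\to\infty$, uniformly
over the parameters under consideration.

\subsection{Statistics and functions of the parameters}

The \emph{disagreement vector} $\HH\in\{0,\star,1\}^N$ records, for each pair,
whether it is an edge of neither graph, of exactly one, or of both. We encode it
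by three indicator matrices with zero diagonal:
\begin{equation}\label{eq:H}
\HH^0_{ij}=(1-X_{ij})(1-Y_{ij}),\qquad
\HH^\star_{ij}=X_{ij}+Y_{ij}-2X_{ij}Y_{ij},\qquad
\HH^1_{ij}=X_{ij}Y_{ij}\qquad(i\ne j).
\end{equation}
Errors are measured in the normalized \emph{cut norm}
\[
\|R\|_\square:=\frac1{n^2}\max_{U,U'\subseteq[n]}
\Big|\sum_{i\in U,\,j\in U'}R_{ij}\Big|.
\]

Let $\Delta$ be the number of pairs with $X_e\ne Y_e$. For a permutation $\pi$,
let $\Delta_\pi$ be the number of pairs with $X_e\neq Y_{\pi(e)}$. The optimal
value of the graph matching problem, also called the graph edit distance, is
$\min_\pi\Delta_\pi$. With $\mu:=\frac1N\sum_ep_e\in(0,1)$, the \emph{total
correlation} is
\begin{equation}\label{eq:rT}
\rT:=1-\frac{\sum_e(1-\varrho_e)p_e(1-p_e)}{N\mu(1-\mu)}
=1-\frac{\e\Delta}{2N\mu(1-\mu)}.
\end{equation}
Write $\dens_X,\dens_Y$ for the two edge densities and $\dens_{X,Y}$ for their
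average. The \emph{alignment strength}, its \emph{balanced} version, and the
\emph{modified alignment strength} of \cite{Source} are
\begin{gather*}
\st:=1-\frac{\Delta/N}{\dens_X(1-\dens_Y)+(1-\dens_X)\dens_Y},\qquad
\overline{\st}:=\e(\st\mid\HH),\\
\st':=1-\frac{\Delta/(2N)}{\dens_{X,Y}(1-\dens_{X,Y})+\Delta/(4N^2)}.
\end{gather*}
They are assigned any value in $[0,1]$ when both graphs are empty or both are
complete.

\section{The Results}\label{sec:results}

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon\in(0,\frac12)$ there is a deterministic algorithm,
running in time $n^{(1/\varepsilon)^{O(1)}}$, that takes an unaligned observation
and returns real matrices $\widehat\HH^0,\widehat\HH^\star,\widehat\HH^1$,
indexed by the vertices of $X$, such that
\[
\lim_{n\to\infty}\ \sup_{\theta\in\para}\
\Pry\Big(\max_{h\in\{0,\star,1\}}\|\widehat\HH^h-\HH^h\|_\square>\varepsilon\Big)=0.
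\]
\end{theorem}

Thus, for all pairs of vertex sets at once, we learn to within $\varepsilon n^2$
how many disagreements, common edges and common nonedges lie between them under
the unknown alignment. Taking both sets to be $[n]$ leads to the next theorem.

\begin{theorem}\label{thm:tot}
Fix $\varepsilon,\mu_0\in(0,\frac12)$. From an unaligned observation, a
deterministic polynomial-time algorithm computes, with high probability,\\
{\bf a)} the value $\min_\pi\Delta_\pi$ to within $\varepsilon n^2$, for all
$\theta\in\para$;\\
{\bf b)} the total correlation $\rT$ to within $\varepsilon$, for all
$\theta\in\para$ with $\mu_0\le\mu\le1-\mu_0$.
\end{theorem}

The algorithm is given in Section~\ref{sec:alg}. Theorem~\ref{thm:main} is
proved in Section~\ref{sec:main}, and Theorem~\ref{thm:tot} in
Section~\ref{sec:tot}. The following examples show the two kinds of common
structure that the algorithm has to handle. In both, every $\varrho_e$ is zero,
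every $p_e$ is $\frac14$ or $\frac34$, and $\rT\to\frac14$.

\begin{example}
Choose the $p_e$ by independent fair coin flips. Averaged over this choice, each
graph is uniformly random. The common structure is invisible in one graph, and
it can only be found by comparing the two.
\end{example}

\begin{example}
Let the vertex set be $\mathbb F_2^d$, and let $p_{ij}$ be determined by the
inner product of $i$ and $j$. The parameter has $n^{\Omega(\log n)}$ symmetries,
so no bounded number of correctly matched vertices determines the alignment.
After centering, signal and noise both have operator norm of order $\sqrt n$.
Here the many symmetries make the signal visible in a single graph.
\end{example}

An arbitrary parameter need not resemble either example. Our algorithm does not
return a bijection, and there is a reason for this. The problem
$\varepsilon$-GI is to distinguish isomorphic pairs of graphs from pairs at edit
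distance at least $\varepsilon n^2$. Whether it can be solved in polynomial time
for every fixed $\varepsilon$ is stated as open in \cite{DGNN}.

\begin{proposition}\label{prop:hard}
Fix a rational $a\in[0,\frac12)$, and consider the parameters with all
$\varrho_e=0$ and all $p_e\in\{a,1-a\}$. Suppose that for every $\delta>0$ some
polynomial-time algorithm finds from an unaligned observation, with high
probability, a bijection with at most $\Delta+\delta n^2$ disagreements. Then
$\varepsilon$-GI has a randomized polynomial-time algorithm for every
$\varepsilon>0$.
\end{proposition}

Proposition~\ref{prop:hard} is proved in Section~\ref{sec:tot}.

\begin{remark}
The cut norm in Theorem~\ref{thm:main} cannot be replaced by the average
entrywise error. If all $p_e=\frac12$, all $\varrho_e=0$ and the relabeling is
uniformly random, then given the data $Y$ is a uniformly random relabeling of
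the second observed graph. Also, the exponent in our running time is very large,
and the algorithm is not practical. Some growth of the exponent as
$\varepsilon\to0$ is to be expected, because there is low-degree evidence that
vanishing correlation is hard to detect even for Erd\H{o}s--R\'enyi graphs
\cite{DDL}.
\end{remark}

Our last result concerns aligned graphs. The conjecture in \cite{Source} is that
$\e(\st'-\rT)^2\le\e(\overline{\st}-\rT)^2$ for all $N$ and all $\theta\in\para$.

\begin{theorem}\label{thm:conj}
For every sufficiently large $N$ there is a $\theta\in\para$ with
$\e(\st'-\rT)^2>\e(\overline{\st}-\rT)^2$.
\end{theorem}

The counterexample, in which the graphs are very sparse, is given in
Section~\ref{sec:conj}.

\section{Proof of the Results in Section \ref{sec:results}}\label{sec:pf}

Several ingredients have precedents. Enumerating a constant number of seeds and
using their neighborhoods as vertex features is the starting point of
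\cite{DL}. Spectral matching on a Kronecker product appears in \cite{Feizi}. Our
semidefinite constraint is modeled on quantum expanders \cite{Hastings}, and the
moment computation in Lemma~\ref{lem:noise} adapts a positivity argument used
for them by Pisier \cite{Pisier}. Lemma~\ref{lem:rank} is a matrix analogue of
the link between threshold rank and local-to-global correlation in \cite{BRS}.
Searching a net in a space of bounded dimension is a standard device; see
\cite{FK}.

\subsection{Preliminaries}\label{sec:prelim}

Independently for each $e$, with probability $\varrho_e$ replace $p_e$ by a
Bernoulli$(p_e)$ random variable. Then draw $X$ and $Y$ independently from the
resulting probabilities. This produces the correlated Bernoulli distribution
(compare \cite[Theorem~2]{Phantom}). Theorems~\ref{thm:main} and
\ref{thm:tot}a) are uniform in $\theta$ and concern only the realized graphs.
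After conditioning on the replacements, we may therefore assume in proving them
that \emph{$X$ and $Y$ are independent and identically distributed}.

Let $A,B$ have zero diagonal and off-diagonal entries $2X_{ij}-1$ and
$2Y_{ij}-1$. Put
\[
M:=\e A=\e B,\qquad W:=A-M,\qquad W':=B-M.
\]
For matrices, $\ip RS=\tr(R^{\top}S)$, $\|R\|_F$ is the Frobenius norm, $\|R\|$
is the operator norm, and $\circ$ is the entrywise product. For $n\times n$
matrices we write
\[
|R|:=\|R\|_F/n,
\]
and $\dist$ refers to this norm. Note that $\|R\|_\square\le|R|$. For
$U\subseteq[n]$, $I_U$ is the diagonal projection onto the coordinates in $U$. A
\emph{partial permutation} is an $n\times n$ zero-one matrix with at most one
$1$ in each row and column. The letter $C$ denotes absolute constants, which may
change from line to line. Terms $o(1)$ are uniform in $M$ as $n\to\infty$ with
$\varepsilon$ fixed.

\begin{lemma}\label{lem:union}
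Let $Z$ be a nonrandom matrix with $|Z|\le1$, and let $L$ be a matrix determined
by $A$ with entries in $[-1,1]$. With high probability, uniformly over partial
permutations $\Pi,\Sigma$,
\[
\ip{Z+W}{\Pi(Z+W')\Sigma^{\top}}=\ip Z{\Pi Z\Sigma^{\top}}+o(n^2),
\qquad \|L\circ(\Pi W'\Sigma^{\top})\|_\square=o(1).
\]
\end{lemma}

\begin{proof}
For a fixed $S$ with $|S|\le3$, Hoeffding's inequality shows that $\ip WS$
exceeds $n^{7/4}$ in absolute value with probability at most
$2\exp(-n^{3/2}/C)$. The same holds for $W'$. Condition on $W'$ to apply this to
$\ip W{\Pi(Z+W')\Sigma^{\top}}$. Condition on $A$ to apply it to
$\ip{W'}{\Pi^{\top}Z\Sigma}$ and to $\ip{W'}{\Pi^{\top}I_ULI_{U'}\Sigma}$. There
are only $\exp(O(n\log n))$ choices of $\Pi,\Sigma,U,U'$.
\end{proof}

We will use three standard inequalities. Let $\xi_e$ be independent centered
random variables bounded by $2$, let $(\xi'_e)$ be an independent copy, and let
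$g_e$ be independent standard Gaussians. For vectors $x_e,x_{ef}$ in a normed
space and $q\ge1$,
\begin{equation}\label{eq:dec}
\Big\|\sum_{e\ne f}\xi_e\xi_fx_{ef}\Big\|_{L^q}
\le C\Big\|\sum_{e\ne f}\xi_e\xi'_fx_{ef}\Big\|_{L^q},\qquad
\Big\|\sum_e\xi_ex_e\Big\|_{L^q}\le C\Big\|\sum_eg_ex_e\Big\|_{L^q}.
\end{equation}
The first is decoupling \cite[Theorem 3.1.1]{dlPG}, and the second follows from
symmetrization and contraction \cite[Chapters 4 and 6]{LT}. If $\Gamma$ is an
$n\times n$ matrix of independent standard Gaussians and $x,y\in[-1,1]^n$, then
Chevet's inequality and Gaussian concentration
\cite[Theorems 8.7.1 and 5.2.2]{Ver} give
\begin{equation}\label{eq:chevet}
\big(\e\|\diag(x)\,\Gamma\diag(y)\|^q\big)^{1/q}
\le C\big(\|x\|_2+\|y\|_2+\sqrt q\,\big).
\end{equation}

\subsection{The algorithm}\label{sec:alg}

Let $\eta:=1/\lceil C_1\varepsilon^{-2}\rceil$ for a large absolute constant
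$C_1$, and set
\[
\gamma=\eta^4,\quad \lambda=\eta^{-4},\quad K=\eta^{-6},\quad
\kappa=\eta^{84},\quad m=\eta^{-42},\quad k=\eta^{-92}.
\]
These values are chosen so that
\begin{equation}\label{eq:const}
\lambda/K=\eta^2,\qquad m=\kappa^{-1/2},\qquad
K^2\kappa^{1/4}=\eta\gamma^2,\qquad(\kappa k)^{-1/2}=\eta^4.
\end{equation}
We assume throughout that $n$ is large in terms of $\eta$.

\medskip\noindent{\bf Seed features.}
Let $\TT$ be the set of $k$-tuples of distinct vertices. For $s\in\TT$, let
$A_s$ be $k^{-1/2}$ times the $n\times k$ matrix formed by the columns of $A$
indexed by $s$. Define $B_s$ and $M_s$ likewise. With
$\psi(x):=\kappa/(\kappa+x)$, put
\[
D_s:=A_s\,\psi(A_s^{\top}A_s/n),\qquad
E_s:=B_s\,\psi(B_s^{\top}B_s/n),\qquad G_s:=D_sD_s^{\top}.
\]
For $x\ge0$ we have $0\le\psi(x)\le1$ and $x\psi(x)^2\le\kappa$. Hence the rows
of $D_s$ and $E_s$ have length at most $1$, and $\|G_s\|\le\kappa n$.

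\medskip\noindent{\bf The convex sets.}
Let $G=DD^{\top}$, where $D$ has columns $d_1,\dots,d_k$. For an $n\times n$
matrix $R$, put $R_{[ab]}:=\diag(d_a)R\diag(d_b)$ and define the $n^2\times n^2$
matrix
\[
J_G(R):=\sum_{a,b}\vect(R_{[ab]})\vect(R_{[ab]})^{\top},
\quad\text{so that}\quad
J_G(R)_{(i,j),(i',j')}=G_{ii'}G_{jj'}R_{ij}R_{i'j'}.
\]
For an $n^2\times n^2$ matrix $Q$, define its rearrangement $Q^\sharp$ by
$Q^\sharp_{(i,i'),(j,j')}:=Q_{(i,j),(i',j')}$. Let
\[
\CC(G):=\Big\{R:\ \|R\|\le\sqrt n,\ \text{ and }\ J_G(R)\preceq I+Q
\text{ for some symmetric $Q$ with }\|Q^\sharp\|\le\sqrt\kappa\,n\Big\}.
\]
By Schur complements, all the constraints are linear matrix inequalities in
$(R,Q)$. So $\CC(G)$ is compact and convex. It contains $0$ and is invariant
under negation and transposition. It is also closed under multiplying each row
$i$ of $R$ by a number $x_i\in[0,1]$. To see this, conjugate
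$J_G(R)\preceq I+Q$ by the diagonal matrix with entry $x_i$ at $(i,j)$. This
replaces $I$ by a smaller matrix and multiplies row $(i,i')$ of $Q^\sharp$ by
$x_ix_{i'}$.

Write $\CC_s:=K\cdot\CC(G_s)$, and define the penalty
\[
F_A(R):=\avg_{s\in\TT}\ \dist(R,\CC_s)^2 .
\]
Define $F_B$ in the same way from $B$, with $E_sE_s^{\top}$ in place of $G_s$.

\medskip\noindent{\bf Step 1: treat each graph separately.} Compute
\[
\widetilde A:=\argmin_R\ |R-A|^2+\lambda F_A(R),\qquad
\widetilde B:=\argmin_R\ |R-B|^2+\lambda F_B(R).
\]

\noindent{\bf Step 2: match what remains.} Let $S$ be the matrix nearest to
$\widetilde B$ with $\|S\|\le K\sqrt n$. For each $(s,t)\in\TT^2$, let $R$ be
the point of $\CC_s$ nearest to $\widetilde A$, let $c:=D_sE_t^{\top}$, and form
the linear operator
\begin{equation}\label{eq:Phi}
\Phi(H):=c\circ\big(R\,(c\circ H)\,S^{\top}\big)
\end{equation}
on $n\times n$ matrices with the Frobenius norm. Call a partial permutation
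$\Pi$ \emph{admissible} if it is supported on entries with $c_{ij}\ge\gamma$.
Then $\Pi/c$ denotes the entrywise quotient, taken to be zero off the support of
$\Pi$.

In the span of the top $m$ right singular vectors of $\Phi$, take a net of mesh
$\eta\gamma K^{-2}\sqrt n$ for the ball of radius $\sqrt n/\gamma$. A grid with
$\eta^{-O(m)}$ points suffices. For each $H$ in the net, find an admissible
$\Pi$ maximizing $\ip{\Pi/c}{\Phi(H)}$. Then find a partial permutation $\Sigma$
maximizing the \emph{score} $\ip{\widetilde A}{\Pi\widetilde B\Sigma^{\top}}$.

\medskip\noindent{\bf Step 3: recombine.} Among all pairs $(\Pi,\Sigma)$ found
in Step 2, take one of largest score, and put
\[
\widehat B:=(A-\widetilde A)+\Pi\widetilde B\Sigma^{\top}.
\]
Return the matrices \eqref{eq:H} with $Y_{ij}$ replaced by
$(1+\widehat B_{ij})/2$.

\medskip
The algorithm solves $n^{O(k)}\eta^{-O(m)}$ convex programs, singular value
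problems and bipartite matching problems, each of size $n^{O(k)}$. The convex
programs have semidefinite constraints, polynomially bounded solutions, and a
feasible ball of inverse polynomial radius about the origin. Their objectives
are strongly convex in the matrix being sought. So everything can be computed to
accuracy $2^{-n}$ in time $n^{(1/\varepsilon)^{O(1)}}$ \cite{GLS}. Errors of
that size do not affect the estimates below, and we ignore them.

Relabeling $Y$ only relabels the objects that the algorithm considers, and our
analysis holds for every choice of nets and every way of breaking ties. We may
therefore assume that the unknown permutation is the identity.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

In Sections~\ref{sec:noise} and \ref{sec:peel} we show that Step 1 subtracts
nearly the same nonrandom matrix from $A$ and from $B$. In
Sections~\ref{sec:seeds} and \ref{sec:rank} we prepare the proof that Step 2
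matches the signal that is left. Section~\ref{sec:finish} puts these together.

\subsubsection{The noise lies deep inside the convex sets}\label{sec:noise}

\begin{lemma}\label{lem:noise}
There is an absolute constant $C_0$ with the following property. Let
$G=DD^{\top}$ be nonrandom, with diagonal entries at most $1$ and
$\|G\|\le\kappa n$. Let $\Xi$ be a symmetric matrix with zero diagonal whose
entries above the diagonal are independent, centered and bounded by $2$. Then
$\Xi\in C_0\cdot\CC(G)$ with probability at least $1-4n^{-2}$.
\end{lemma}

\begin{proof}
Split $\Xi$ into its upper and lower triangular parts. By convexity, it suffices
to treat a matrix $\Xi$ all of whose entries are independent, with failure
probability $2n^{-2}$. Put $q:=\lceil\log n\rceil\le\kappa n$. Below, $L^{2q}$
norms of random matrices refer to the operator norm. By \eqref{eq:dec} and
\eqref{eq:chevet}, $\|\Xi\|_{L^{2q}}\le C\sqrt n$.

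Let $Q$ be $J_G(\Xi)$ with its diagonal deleted, so that
$J_G(\Xi)\preceq4I+Q$. Then $Q^\sharp=\sum_{e\ne f}\Xi_e\Xi_fx_{ef}$ for
nonrandom matrices $x_{ef}$, where $e,f$ now range over $[n]^2$. Decouple this
sum, and replace each of the two families of variables by Gaussians, using
\eqref{eq:dec}. Restoring the terms with $e=f$ costs at most a factor $2$.
Indeed, their sum is the average of the full Gaussian sum over simultaneous sign
changes of $g_e$ and $g'_e$, so its $L^{2q}$ norm is at most that of the full
sum. Hence
\[
\|Q^\sharp\|_{L^{2q}}\le C\|T\|_{L^{2q}},\qquad
T:=\Lambda(\Gamma\otimes\Gamma')\Lambda,
\]
where $\Gamma,\Gamma'$ are independent standard Gaussian matrices and $\Lambda$
is diagonal with entry $G_{ii'}$ at $(i,i')$.

For $\mathbf i\in[n]^{2q}$ let
$w(\mathbf i):=\e\,\Gamma_{i_1i_2}\Gamma_{i_3i_2}\Gamma_{i_3i_4}\cdots
\Gamma_{i_1i_{2q}}$, which is nonnegative. Then
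\[
\e\tr(TT^{\top})^q=\sum_{\mathbf i}w(\mathbf i)
\sum_{\mathbf i'}w(\mathbf i')\prod_{r=1}^{2q}G_{i_ri'_r}^2 .
\]
Fix $\mathbf i$, and let $\Lambda_r$ be the diagonal matrix formed from row
$i_r$ of $G$. The inner sum equals
\[
\e\tr\big[(\Lambda_1\Gamma\Lambda_2)(\Lambda_2\Gamma^{\top}\Lambda_3)\cdots
(\Lambda_{2q}\Gamma^{\top}\Lambda_1)\big].
\]
Row $i$ of $G$ has entries in $[-1,1]$ and squared length
$(G^2)_{ii}\le\|G\|G_{ii}\le\kappa n$. By H\"older's inequality and
\eqref{eq:chevet}, the inner sum is at most $n(C\sqrt{\kappa n})^{2q}$.
Similarly $\sum_{\mathbf i}w(\mathbf i)=\e\tr(\Gamma\Gamma^{\top})^q\le
n(C\sqrt n)^{2q}$. Therefore $\|Q^\sharp\|_{L^{2q}}\le C\sqrt\kappa\,n$.

By Markov's inequality, $\|\Xi\|\le C\sqrt n$ and
$\|Q^\sharp\|\le C\sqrt\kappa\,n$ outside an event of probability
$2e^{-2q}\le2n^{-2}$. A constant multiple of $\Xi$ then lies in $\CC(G)$.
\end{proof}

Put $\beta:=C_0/K<1$ and $\omega_s:=\dist(W,\beta\CC_s)\le2$. Setting to zero
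the rows and columns of $W$ indexed by $s$ changes $W$ by $o(1)$ in the norm
$|\cdot|$, and makes it independent of $G_s$. So Lemma~\ref{lem:noise} gives
$\e\omega_s=o(1)$ uniformly in $s$. Consequently
\begin{equation}\label{eq:omega}
\avg_s\omega_s=o(1)\quad\text{with high probability.}
\end{equation}
Moreover, for every matrix $R$,
\begin{equation}\label{eq:shift}
\big|\dist(R+W,\CC_s)-\dist(R,\CC_s)\big|\le\beta(|R|+2)+\omega_s .
\end{equation}
Indeed, let $R_0\in\CC_s$ be nearest to $R$, and let $W_0\in\beta\CC_s$ be
nearest to $W$. Then $|R_0|\le|R|$ and $(1-\beta)R_0+W_0\in\CC_s$, which proves
one direction. For the other, replace $(R,W)$ by $(R+W,-W)$.

\subsubsection{Step 1 removes only signal}\label{sec:peel}

The penalties $F_A$ and $F_B$ are built from different noisy features. The next
lemma lets us compare both with their common expectation $F:=\e F_A=\e F_B$.

\begin{lemma}\label{lem:avg}
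For $s\in\TT$, let $\zeta_s$ be a random element of the unit ball of a Euclidean
space, determined by $(A_s,B_s)$. Then
$\e\|\avg_s(\zeta_s-\e\zeta_s)\|^2\le2k/n$.
\end{lemma}

\begin{proof}
Take the orthogonal (Hoeffding) decomposition
$\zeta_s-\e\zeta_s=\sum_{\mathcal E}\zeta_{s,\mathcal E}$ with respect to the
independent variables $(A_e,B_e)$. Here $\mathcal E$ ranges over nonempty sets
of vertex pairs. The component $\zeta_{s,\mathcal E}$ vanishes unless $s$ meets
every pair in $\mathcal E$, and this happens for at most a fraction $2k/n$ of
the tuples. By Cauchy--Schwarz,
$\e\|\avg_s\zeta_{s,\mathcal E}\|^2\le\frac{2k}n\avg_s\e\|\zeta_{s,\mathcal E}\|^2$.
Now sum over $\mathcal E$.
\end{proof}

Define the nonrandom matrix
\[
Z:=\argmin_R\ |R-M|^2+\lambda F(R).
\]
The decomposition promised in the Overview is $M=(M-Z)+Z$.

\begin{lemma}\label{lem:peel}
{\bf a)} $Z$ is symmetric and $F(Z)\le\eta^4$. The rows of $Z$ and $M$ satisfy
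$\|Z_i\|_2^2\le\ip{Z_i}{M_i}$. In particular $\|Z_i\|_2^2\le n$ and $|Z|\le1$.\\
{\bf b)} With high probability, $|\widetilde A-(Z+W)|\le C\eta$ and
$|\widetilde B-(Z+W')|\le C\eta$.
\end{lemma}

\begin{proof}
a) The objective is strictly convex and invariant under transposition, so $Z$ is
symmetric. Comparing with $R=0$ gives $\lambda F(Z)\le|M|^2\le1$. Multiplying
row $i$ by $1-x$, for $x\in[0,1]$, is a contraction that maps every $\CC_s$ into
itself, so it does not increase $F$. Hence
$\|(1-x)Z_i-M_i\|_2^2\ge\|Z_i-M_i\|_2^2$. Letting $x\downarrow0$ gives the row
inequality.

b) We treat $A$; the proof for $B$ is the same. Let $R_1$ and $R_2$ minimize,
respectively,
\[
f_1(R):=|R-M|^2+\lambda F_A(R),\qquad f_2(R):=|R-M|^2+\lambda F_A(R+W).
\]
Since $A=M+W$, we have $R_2=\widetilde A-W$. Since $f_1(0)\le1$ and
$f_2(-W)\le1$, both $|R_1|$ and $|R_2|$ are at most $2$.

Take gradients with respect to the norm $|\cdot|$. The gradient of
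$\dist(\cdot,\CC_s)^2$ at $Z$ is twice the difference between $Z$ and its
projection on $\CC_s$. It has norm at most $2$ and is determined by $A_s$. By
the optimality of $Z$ and Lemma~\ref{lem:avg},
\[
\nabla f_1(Z)=\lambda\big(\nabla F_A(Z)-\nabla F(Z)\big)
\]
has norm $o(1)$ with high probability. Strong convexity then gives
$|R_1-Z|=o(1)$.

By \eqref{eq:omega} and \eqref{eq:shift}, with high probability $f_1$ and $f_2$
differ by at most $C\lambda(\beta+o(1))\le C\eta^2$ on the ball $|R|\le2$. Using
strong convexity again, and $f_2(R_2)\le f_2(R_1)$, we obtain
\[
|R_2-R_1|^2\le f_1(R_2)-f_1(R_1)\le C\eta^2. \qedhere
\]
\end{proof}

\subsubsection{Some tuple of seeds is good}\label{sec:seeds}

Let $U_s:=\{i:(D_sE_s^{\top})_{ii}<\gamma\}$. When $t=s$ in Step 2, these are
the vertices that an admissible partial permutation cannot send to their true
partners. We show that they carry little of $Z$.

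\begin{lemma}\label{lem:seeds}
With high probability, $|S-\widetilde B|\le C\eta$, and there is an $s\in\TT$
with
\[
\dist(\widetilde A,\CC_s)\le C\eta\qquad\text{and}\qquad|I_{U_s}Z|\le C\eta .
\]
\end{lemma}

\begin{proof}
Since $F(Z)\le\eta^4$, there is a matrix $Z_0$ with $\|Z_0\|\le K\sqrt n$ and
$|Z-Z_0|\le\eta^2$. By Lemma~\ref{lem:noise} with $G=0$, with high probability
$\|W'\|\le C_0\sqrt n$. Then $(1-\beta)Z_0+W'$ has operator norm at most
$K\sqrt n$, and it is within $C\eta$ of $\widetilde B$ by Lemma~\ref{lem:peel}.
This proves the first claim.

Fix $s$, and let $a_i,b_i,v_i\in\R^k$ be the rows of $A_s,B_s,M_s$. Put
\[
\Upsilon:=\e A_s^{\top}A_s/n,\qquad \Psi:=\psi(\Upsilon),\qquad
V_s:=\{i:\|\Psi v_i\|_2^2<3\gamma\}.
\]
The set $V_s$ is nonrandom. The rows $a_i$ with $i\notin s$ are independent, so
$A_s^{\top}A_s/n=\Upsilon+o(1)$ with high probability, and likewise for $B$. On
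this event, $(D_sE_s^{\top})_{ii}=a_i^{\top}\Psi^2b_i+o(1)$ for all $i$. The
$2k$ coordinates of $a_i$ and $b_i$ are independent, with variances at most
$1/k$. Thus $a_i^{\top}\Psi^2b_i$ has mean $\|\Psi v_i\|_2^2$ and variance at
most $2/k$. For $i\notin V_s$, Chebyshev's inequality gives
$\Pry(i\in U_s)\le2/(k\gamma^2)+o(1)\le\eta^2$. As $\|Z_i\|_2^2\le n$,
\begin{equation}\label{eq:UV}
\e|I_{U_s}Z|^2\le|I_{V_s}Z|^2+\eta^2 .
\end{equation}

We next show that the rows of $M$ in $V_s$ are close to having bounded rank. Let
$P$ project onto the eigenvectors of $\Upsilon$ with eigenvalue above $\kappa$.
Its rank is at most $1/\kappa$, because $\tr\Upsilon\le1$. Since
$\psi\ge\frac12$ on $[0,\kappa]$, each $i\in V_s$ has
$\|(I-P)v_i\|_2^2\le12\gamma$. Let $P_s$ be the orthogonal projection of $\R^n$
onto the column space of $I_{V_s}M_sP$. Then $P_s$ has rank at most $1/\kappa$,
the matrix $P'_s:=I_{V_s}-P_s$ is an orthogonal projection, and
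\[
\|P'_sM_s\|_F^2=\|P'_sI_{V_s}M_s(I-P)\|_F^2\le12\gamma n.
\]
To pass from the sampled columns to all columns, let
$O_s:=MM^{\top}/n-M_sM_s^{\top}$. Each entry of $O_s$ is the error of a mean of
$k$ numbers in $[-1,1]$ sampled without replacement. Its mean square over
$s\in\TT$ is therefore at most $1/k$. Now
\[
n|P'_sM|^2=\|P'_sM_s\|_F^2+\ip{P'_s}{O_s}
\le12\gamma n+\sum_i|(O_s)_{ii}|+\kappa^{-1/2}\|O_s\|_F ,
\]
so $\avg_s|P'_sM|^2\le12\gamma+2(\kappa k)^{-1/2}=14\eta^4$.

The row inequality of Lemma~\ref{lem:peel}a) gives
\[
|I_{V_s}Z|^2\le n^{-2}\ip{I_{V_s}Z}M\le|P_sZ|+|P'_sM| .
\]
Here $|P_sZ|\le|Z-Z_0|+|P_sZ_0|\le\eta^2+K/\sqrt{\kappa n}$. Together with
\eqref{eq:UV}, this yields $\avg_s\e|I_{U_s}Z|^2\le C\eta^2$.

Finally, $\zeta_s:=|I_{U_s}Z|^2+\dist(Z,\CC_s)^2$ is at most $2$, is determined
by $(A_s,B_s)$, and satisfies $\avg_s\e\zeta_s\le C\eta^2$. By
Lemma~\ref{lem:avg} and \eqref{eq:omega}, with high probability some $s$ has
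$\zeta_s+\omega_s\le C\eta^2$. For this $s$, inequality \eqref{eq:shift} and
Lemma~\ref{lem:peel}b) give $\dist(\widetilde A,\CC_s)\le C\eta$.
\end{proof}

\subsubsection{The operator has few large singular values}\label{sec:rank}

The next lemma is deterministic. It is the reason for the definition of
$\CC(G)$.

\begin{lemma}\label{lem:rank}
Let $D,E$ be $n\times k$ matrices whose rows have length at most $1$, and let
$c=DE^{\top}$ and $G=DD^{\top}$. Suppose that $R\in K\cdot\CC(G)$ and
$\|S\|\le K\sqrt n$. Then the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of
the operator \eqref{eq:Phi} satisfy
\[
\sigma_1\le K^2n,\qquad \sigma_m^2\le2K^4n^2\Big(\frac1m+\sqrt\kappa\Big).
\]
In particular, by \eqref{eq:const}, $\sigma_m\le2\eta\gamma^2n$.
\end{lemma}

\begin{proof}
The bound on $\sigma_1$ holds because the entries of $c$ lie in $[-1,1]$. Define
$S_{[ab]}$ from $S$ and the columns of $E$ as $R_{[ab]}$ was defined from $R$
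and the columns of $D$. Then $\Phi(H)=\sum_{a,b}R_{[ab]}HS_{[ab]}^{\top}$.

Let $H_1,\dots,H_m$ and $H'_1,\dots,H'_m$ be the top right and left singular
vectors, orthonormal in the Frobenius norm. We rescale them. Put
\[
L_0:=\sum_{l=1}^mH_l^{\top}H_l,\qquad L:=L_0+\frac mnI,\qquad T_l:=H_lL^{-1/4},
\]
and define $L'$ and $T'_l$ from the $H'_l$ in the same way. Then $\tr L=2m$, and
\begin{equation}\label{eq:T1}
\sum_{l,l'}\|T_lT_{l'}^{\top}\|_F^2=\Big\|\sum_lT_l^{\top}T_l\Big\|_F^2
=\tr(L_0^2L^{-1})\le\tr L_0=m .
\end{equation}
Since $L\succeq\frac mnI$ and the $H_l$ are orthonormal, the Gram matrix of the
$T_l$ satisfies
\begin{equation}\label{eq:T2}
\big(\ip{T_l}{T_{l'}}\big)_{l,l'}\preceq\sqrt{n/m}\;I_m .
\end{equation}
The same statements hold for the primed matrices.

Set $\mathcal L(H):=\sum_l(T'_l)^{\top}HT_l$. We have
\[
m\sigma_m\le\sum_l\ip{H'_l}{\Phi(H_l)}
=\sum_{a,b}\ip{\mathcal L(R_{[ab]})}{(L')^{1/4}S_{[ab]}L^{1/4}},
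\]
so Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
m^2\sigma_m^2\le\Big(\sum_{a,b}\|\mathcal L(R_{[ab]})\|_F^2\Big)
\Big(\sum_{a,b}\|(L')^{1/4}S_{[ab]}L^{1/4}\|_F^2\Big).
\end{equation}
With $G':=EE^{\top}$, whose entries lie in $[-1,1]$, the second factor equals
\[
\ip{G'\circ(L')^{1/2}}{S(G'\circ L^{1/2})S^{\top}}
\le\|S\|^2\sqrt{\tr L'\,\tr L}\le2mK^2n .
\]

For the first factor, write
$\|\mathcal L(H)\|_F^2=\vect(H)^{\top}\Omega\vect(H)$. The matrix $\Omega$ is
positive semidefinite, with entries
\[
\Omega_{(i,j),(i',j')}=\sum_{l,l'}
\big(T'_l(T'_{l'})^{\top}\big)_{ii'}\big(T_lT_{l'}^{\top}\big)_{jj'} .
\]
Choose $Q$ with $J_G(R)\preceq K^2(I+Q)$ and $\|Q^\sharp\|\le\sqrt\kappa\,n$.
The first factor is
\[
\ip\Omega{J_G(R)}\le K^2\big(\tr\Omega+\ip\Omega Q\big).
\]
By \eqref{eq:T2}, $\tr\Omega=\sum_{l,l'}\ip{T'_l}{T'_{l'}}\ip{T_l}{T_{l'}}\le n$.
By \eqref{eq:T1} and Cauchy--Schwarz,
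\[
\ip\Omega Q=\sum_{l,l'}\vect\big(T'_l(T'_{l'})^{\top}\big)^{\top}Q^\sharp
\vect\big(T_lT_{l'}^{\top}\big)\le\sqrt\kappa\,nm .
\]
Thus \eqref{eq:CS} gives $m^2\sigma_m^2\le2K^4n^2m(1+\sqrt\kappa\,m)$.
\end{proof}

\subsubsection{Completion of the proof}\label{sec:finish}

We work on the events of Lemmas~\ref{lem:union}, \ref{lem:peel} and
\ref{lem:seeds}. The first two show that all partial permutations $\Pi,\Sigma$
satisfy
\begin{equation}\label{eq:score}
\big|\ip{\widetilde A}{\Pi\widetilde B\Sigma^{\top}}
-\ip Z{\Pi Z\Sigma^{\top}}\big|\le C\eta n^2 .
\end{equation}

Consider the round of Step 2 in which $s=t$ is the tuple from
Lemma~\ref{lem:seeds}. In this round $|R-\widetilde A|\le C\eta$ and
$|S-\widetilde B|\le C\eta$, and $I_0:=I-I_{U_s}$ is admissible. Every
admissible $\Pi$ has $\|\Pi/c\|_F\le\sqrt n/\gamma$. Let $H$ be the net point
nearest to the projection of $I_0/c$ on the span of the top $m$ right singular
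vectors. By Lemma~\ref{lem:rank},
\[
\|\Phi(I_0/c)-\Phi(H)\|_F\le2\eta\gamma^2n\cdot\frac{\sqrt n}\gamma
+K^2n\cdot\frac{\eta\gamma\sqrt n}{K^2}=3\eta\gamma n^{3/2}.
\]
For admissible $\Pi$ the weights $c$ cancel, giving
$\ip{\Pi/c}{\Phi(I_0/c)}=\ip R{\Pi SI_0}$. So the objective
$\ip{\Pi/c}{\Phi(H)}$ is within $3\eta n^2$ of $\ip R{\Pi SI_0}$ for every
admissible $\Pi$. Its maximizer therefore satisfies
\[
\ip R{\Pi SI_0}\ge\ip R{I_0SI_0}-6\eta n^2 .
\]
Replace $R,S$ by $\widetilde A,\widetilde B$, and note that $\Sigma=I_0$ is
available to the algorithm. By \eqref{eq:score} and the symmetry of $Z$, this
round produces a score of at least
\[
\ip Z{I_0ZI_0}-C\eta n^2\ \ge\ \big(|Z|^2-2|I_{U_s}Z|^2-C\eta\big)n^2
\ \ge\ \big(|Z|^2-C\eta\big)n^2 .
\]

Now let $(\Pi,\Sigma)$ be the pair selected in Step 3, from whichever round. Its
score is at least as large, so \eqref{eq:score} gives
$\ip Z{\Pi Z\Sigma^{\top}}\ge(|Z|^2-C\eta)n^2$. Since
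$|\Pi Z\Sigma^{\top}|\le|Z|$, it follows that
\[
|Z-\Pi Z\Sigma^{\top}|^2\le C\eta .
\]
By Lemma~\ref{lem:peel}b), $A-\widetilde A$ is within $C\eta$ of $M-Z$, and
$\Pi\widetilde B\Sigma^{\top}$ is within $C\eta$ of $\Pi(Z+W')\Sigma^{\top}$. As
$B=M+W'$, we conclude that
\[
\big|(\widehat B-B)-(\Pi W'\Sigma^{\top}-W')\big|\le C\sqrt\eta .
\]
Each expression in \eqref{eq:H} is affine in $Y_{ij}$. Hence
$\widehat\HH^h-\HH^h=L^h\circ(\widehat B-B)$, where $L^h$ is determined by $A$
and has entries in $[-1,1]$. Apply the second part of Lemma~\ref{lem:union} to
each $L^h$, for the pairs $(\Pi,\Sigma)$ and $(I,I)$. With high probability,
\[
\max_h\|\widehat\HH^h-\HH^h\|_\square\le C\sqrt\eta+o(1).
\]
This is less than $\varepsilon$ when $C_1$ is large enough, and
Theorem~\ref{thm:main} follows. \qed

\subsection{Proof of Theorem \ref{thm:tot} and Proposition \ref{prop:hard}}
\label{sec:tot}

Suppose first that $X$ and $Y$ are independent, as in Section~\ref{sec:prelim}.
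If $\Pi$ is the matrix of the permutation $\pi$, then
$\Delta_\pi=\frac N2-\frac14\ip A{\Pi B\Pi^{\top}}$. Lemma~\ref{lem:union}, with
$M$ in place of $Z$, shows that with high probability
\begin{equation}\label{eq:gm}
\Delta_\pi-\Delta=\tfrac18\|M-\Pi M\Pi^{\top}\|_F^2+o(n^2)
\qquad\text{uniformly in }\pi .
\end{equation}
Hence $\min_\pi\Delta_\pi=\Delta+o(n^2)$ with high probability. By
Section~\ref{sec:prelim}, this conclusion holds for all $\theta\in\para$. By
Theorem~\ref{thm:main}, the statistic
$\widehat\Delta:=\frac12\sum_{i,j}\widehat\HH^\star_{ij}$ is within
$\varepsilon n^2/2$ of $\Delta$ with high probability. This proves
Theorem~\ref{thm:tot}a).

For part b), compute $\widehat\Delta$ with $\varepsilon\mu_0/2$ in place of
$\varepsilon$, and put
\[
\widehat\varrho_T:=1-\frac{\widehat\Delta}{2N\dens_{X,Y}(1-\dens_{X,Y})},
\]
with any value if the denominator vanishes. For every $\theta$, the variances of
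$\Delta/N$ and $\dens_{X,Y}$ are at most $1/N$. Also $\mu(1-\mu)\ge\mu_0/2$. So
\eqref{eq:rT} gives $|\widehat\varrho_T-\rT|\le\varepsilon/2+o(1)$ with high
probability. \qed

\medskip
To prove Proposition~\ref{prop:hard}, take an instance of $\varepsilon$-GI and
flip each vertex pair of each graph independently with probability $a$. Run the
assumed algorithm on the result, with $\delta:=\varepsilon(1-2a)^2/2$. Accept if
it returns a bijection with fewer than $\varepsilon n^2$ disagreements between
the \emph{original} graphs. A pair at distance at least $\varepsilon n^2$ is
never accepted.

If the original graphs are isomorphic, then the noisy graphs form an unaligned
observation from the stated family, and $M$ is $1-2a$ times the $\pm1$ adjacency
matrix of the first graph. So $\frac18\|M-\Pi M\Pi^{\top}\|_F^2$ is $(1-2a)^2$
times the number of disagreements of $\pi$ between the original graphs. By
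\eqref{eq:gm}, for the returned bijection this number is at most
$(\varepsilon/2+o(1))n^2$ with high probability, and we accept. \qed

\subsection{Proof of Theorem \ref{thm:conj}}\label{sec:conj}

The notation of this section is independent of the preceding proofs. Let $t$ be
the total number of edges in the two graphs, let $u:=t(2N-t)$, and let
$d:=N(\dens_X-\dens_Y)$. Unless both graphs are empty or both are complete, the
definitions give
\[
\st=1-\frac{2N\Delta}{u+d^2},\qquad \st'=1-\frac{2N\Delta}{u+\Delta}.
\]
Both factors of $u$ are at least $\Delta$, and one of them is at least $N$. So
$u\ge N\Delta$, and all three estimators lie in $[-1,1]$.

Given $\HH$, the values of $u$ and $\Delta$ are fixed, and $d$ is a sum of
$\Delta$ independent uniform signs. Thus $d^2$ has conditional mean $\Delta$ and
conditional variance $2\Delta(\Delta-1)$. Expanding $1/(u+d^2)$ about
$d^2=\Delta$ gives the identity
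\begin{equation}\label{eq:gap}
\st'-\overline{\st}=\frac{2N\Delta}{(u+\Delta)^2}\,
\e\Big[\frac{(d^2-\Delta)^2}{u+d^2}\ \Big|\ \HH\Big].
\end{equation}
In particular $0\le N^2(\st'-\overline{\st})\le4$.

Fix $\nu>0$. Let all $\varrho_e=0$, let one $p_e$ equal $1$, and let all the
others equal $\nu/(2N)$. The graphs are never empty, and they are both complete
with probability $o(N^{-2})$. As $N\to\infty$, we have $\rT\to2/(\nu+2)$, there
is exactly one common edge with probability tending to $1$, and $\Delta$
converges in distribution to a Poisson$(\nu)$ variable $J$.

On the event that there is one common edge and $\Delta=j$, we have
$u\sim2N(j+2)$. There $\st'$ and $\overline{\st}$ both tend to $2/(j+2)$, and
\eqref{eq:gap} gives
\[
N^2(\st'-\overline{\st})\to\frac{j^2(j-1)}{2(j+2)^3}.
\]
Put $f(j):=j^2(j-1)/(j+2)^4$. By bounded convergence,
\begin{align*}
N^2\big[\e(\st'-\rT)^2-\e(\overline{\st}-\rT)^2\big]
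&=\e\big[N^2(\st'-\overline{\st})(\st'+\overline{\st}-2\rT)\big]\\
&\to\frac2{\nu+2}\,\e\big[(\nu-J)f(J)\big]
=\frac{2\nu}{\nu+2}\,\e\big[f(J)-f(J+1)\big],
\end{align*}
where the last step uses $\e[Jf(J)]=\nu\,\e f(J+1)$.

We have $0\le f\le1$, and $f(j)-f(j+1)\sim j^{-2}$ as $j\to\infty$. So for large
$\nu$, $f(j)-f(j+1)\ge1/(2j^2)$ whenever $j\ge\nu/2$. Since
$\Pry(J<\nu/2)\le e^{-\nu/8}$,
\[
\e\big[f(J)-f(J+1)\big]\ge\frac{\Pry(\nu/2\le J\le2\nu)}{8\nu^2}-e^{-\nu/8},
\]
which is positive for large $\nu$. For such a $\nu$ the limit above is positive,
and the theorem follows. \qed

\section{Summary and future directions}

For dense correlated Bernoulli random graphs, total correlation can be estimated
to any fixed accuracy in polynomial time, with no knowledge of the alignment or
of the parameters. The same holds for the disagreement vector in cut norm. The
reason is that the signal shared by the two graphs splits into a part that can
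be learned from either graph and a part that can be matched efficiently. For
aligned graphs, the modified alignment strength does not always improve on the
balanced one.

Two questions remain. First, our errors are of order $\varepsilon n^2$, so the
results say nothing when $\mu$ is polynomially small. In that regime a bounded
number of seeds is adjacent to almost no vertices, and other features would be
needed. Second, we made no attempt to optimize the exponent. A fast spectral
substitute for Step 1 could turn total correlation into a practical diagnostic
to be run before graph matching is attempted.

\end{document}
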